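# Convergence of a Newton-like method with random parameters at singular zeros of corank one

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study, in real Banach spaces, the Newton-like method in which the derivative is shifted by a bounded multiple of the residual. Let $x^*$ be a zero of finite multiplicity of a sufficiently smooth operator whose derivative there has one-dimensional kernel and cokernel. Suppose that the shift is transversal and that its coefficients are independent and arcsine distributed, with amplitude above an explicit threshold. We prove that the method converges to $x^*$ from every sufficiently close starting point with probability close to one, with error at most $\exp(-cn/\log n)$ for large $n$. The singularity may be irregular, so zeros at which Newton's method is unstable are included. Neither the logarithm nor the presence of a threshold can be avoided. For a two-dimensional kernel the conclusion can fail for every bounded choice of the parameters.

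2020 *Mathematics Subject Classification.* 65H10, 65J15, 37H10.

*Key words and phrases.* Newton-like method, singular derivative, irregular singularity, arcsine law.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a smooth operator from an open subset of $X$ into $Y$. Our subject is the computation of a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^*)$ is singular. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

may then be undefined arbitrarily close to $x^*$. For scalar equations, Wu [18] proposed to replace $F'(x_n)$ by $F'(x_n)+\alpha_nF(x_n)$. Wang and Wu [17] proved a semi-local theorem for this iteration, and Argyros and George [2] took it to Banach spaces. In the form used in [2, (2.59)], it reads

$$x_{n+1}=x_n-\big(F'(x_n)+E_n\big)^{-1}F(x_n),\qquad \|E_n\|\le \mathrm{const}\cdot\|F(x_n)\|. \tag{1.3}$$

The method is meant for singular derivatives, but the theorems in [2] assume that $F'(x_0)$ is invertible and treat $E_n$ as an error term. They leave open whether the parameters can be chosen so that (1.3) converges where Newton's method does not.

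Newton's method converges linearly from a cone or a starlike domain at *regular* singularities, which satisfy a nondegeneracy condition on higher derivatives [5, 6, 15]. Perturbed Newton methods are treated in [9] under 2-regularity in a null direction. For a one-dimensional kernel, this means that the zero is double. At *irregular* singularities, Griewank and Osborne [7] showed that Newton's iterates can behave chaotically or move away from $x^*$, already for a triple zero in the plane.

We show that random parameters overcome this difficulty at all zeros of corank one and finite multiplicity. Fix an invertible $A\in L(X,Y)$ and $\alpha>0$, and consider

$$x_{n+1}=x_n-\big(F'(x_n)+\alpha_n\|F(x_n)\|A\big)^{-1}F(x_n),\qquad \alpha_n=\alpha\cos\Theta_n, \tag{1.4}$$

where the $\Theta_n$ are independent and uniform on $[0,\pi]$. If a zero is reached, the sequence stays there. We need a transversality condition on $A$, satisfied by almost every matrix in finite dimensions. We also need $\alpha>\alpha_*$, where $\alpha_*$ depends only on $A$, $F'(x^*)$ and $F''(x^*)$.

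Theorem 2.1 then gives, from every sufficiently close starting point and with probability close to one, accuracy $\varepsilon$ after

$$O\big(\log(1/\varepsilon)\,\log\log(1/\varepsilon)\big)$$

steps. For analytic operators, convergence to a solution holds without any assumption on the multiplicity (Theorem 2.2). Theorem 2.3 shows that no method of the form (1.3) satisfies the conclusion of Theorem 2.1 at all zeros of corank two.

More elaborate algorithms can be faster. Deflation and related constructions [12, 13] converge quadratically, using higher derivatives and rank decisions. The corank-one endgame of [10] converges superlinearly with first derivatives, by tracking a homotopy curve and estimating its Puiseux series. Among one-step methods, Levenberg–Marquardt converges under Hölder error bounds [1], but the rate guaranteed there for general singular zeros is sublinear. A step of (1.4) is one shifted Newton solve, with no line search, rank test or estimate of the multiplicity. We know of no earlier nearly linear convergence theorem for such an iteration that covers all zeros of corank one and finite multiplicity.

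The proof has two ingredients. First, the law of $\alpha_n$ is the equilibrium measure of $[-\alpha,\alpha]$. Its potential is constant on that interval, and this makes the logarithm of the error almost a supermartingale. Second, while the iteration makes no progress, the logarithm of the residual follows a tent map, and the noise eventually steers it to a region where progress resumes.

Randomized Newton methods have been studied for other purposes by Sumi [16] and by Huynh and Engquist [8]. With a constant positive $\alpha_n$, (1.4) is a form of pseudo-transient continuation [11]. The alternation of long steps along a curved valley with returns to it also underlies the gradient method of Davis, Drusvyatskiy and Jiang [4].

Section 2 contains the convergence analysis and the obstruction in corank two. Examples follow in Section 3.

## 2. LOCAL CONVERGENCE ANALYSIS

We begin with a lemma on the law of the parameters. Throughout, $\zeta$ is a random variable distributed as $\alpha_n$.

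**Lemma 2.1.** *Let $0\le\alpha_*<\alpha$, $0<\theta<1$ and $\theta\alpha+(1-\theta)\alpha_*<\bar\alpha<\alpha$. For $|\xi|\le\alpha_*$ and $\nu\in\mathbb R$, put*

$$d=\zeta+\xi+\nu,\qquad d'=\zeta+\xi+\theta\nu,\qquad R=d'/d,\qquad \delta=-\mathbb E\log|R|. \tag{2.1}$$

*Then $\delta$ is nonnegative and bounded, vanishes if $|\xi+\nu|\le\alpha$, and is bounded away from zero on the set $|\xi+\theta\nu|\ge\bar\alpha$. Moreover, every monic polynomial $q$ of degree at most $m$ satisfies*

$$\mathbb P(|q(\zeta)|<\varepsilon)\le C(\alpha,m)\,\varepsilon^{1/(2m)},\qquad 0<\varepsilon\le1. \tag{2.2}$$

*Proof.* Jensen's formula for $z^2+2yz/\alpha+1$ gives the classical identity (see [14])

$$\mathbb E\log|\zeta+y|=\log(\alpha/2)+\Gamma(y),\qquad \Gamma(y)=\operatorname{arcosh}\max\{1,|y|/\alpha\}, \tag{2.3}$$

for real $y$. Thus $\delta=\Gamma(\xi+\nu)-\Gamma(\xi+\theta\nu)$. Since

$$|\xi+\theta\nu|\le\theta|\xi+\nu|+(1-\theta)\alpha_*,$$

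we have $\delta=0$ if $|\xi+\nu|\le\alpha$, and $\delta>0$ otherwise. The second case holds whenever $|\xi+\theta\nu|\ge\bar\alpha$. The uniform bounds follow because $\delta$ is continuous and tends to $\log(1/\theta)$ as $|\nu|\to\infty$.

If $|q(\zeta)|<\varepsilon$, then $\zeta$ is within $\varepsilon^{1/m}$ of a root of $q$. An interval of length $\lambda$ has probability $O(\sqrt\lambda)$, which proves (2.2). □

We use the following hypotheses.

**(H1)** $F(x^*)=0$, $\ker F'(x^*)=\mathbb Re$ with $e\neq0$, and the range of $F'(x^*)$ is the kernel of a nonzero bounded linear functional $\ell$.

**(H2)** $\ell(Ae)\neq0$. We normalize $\ell$ by $\ell(Ae)=1$.

Together they say that $0$ is an $A$-simple eigenvalue of $F'(x^*)$ in the sense of [3]. By the implicit function theorem, there are unique small $\phi(t)$ and $\psi(t)$ with

$$\ell(A\phi(t))=0,\qquad F(x^*+te+\phi(t))=\psi(t)Ae.$$

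Both vanish at $t=0$ together with their first derivatives.

**(H3)** For some $m\ge2$, $F$ is of class $C^{m+1}$ near $x^*$, and $\psi$ has a zero of exact order $m$ at $0$.

The number $m$ is the multiplicity of $x^*$. For $y\in Y$, let $Sy$ be the unique $z$ with $\ell(Az)=0$ and $F'(x^*)z=y-\ell(y)Ae$. The threshold is

$$\alpha_*=\sup_{\|y\|=1}\big|\ell\big(F''(x^*)(e,Sy)\big)\big|. \tag{2.4}$$

Until the end of the proof of Theorem 2.1, we assume (H1)–(H3) and $\alpha>\alpha_*$. We set $\theta=1-1/m$ and fix $\bar\alpha$ as in Lemma 2.1.

**Coordinates.** Replace $F$ by $A^{-1}F$, give $X$ the equivalent norm $\|Ax\|$, and translate. We may then assume $Y=X$, $A=I$ and $x^*=0$. Write

$$x=te+z,\qquad F(x)=f(x)e+g(x),\qquad z,\ g(x)\in\ker\ell.$$

Then $f'(0)=0$, $g_t(0)=0$, and $B=g_z(0)$ is invertible. Hence $t$ and $u=g(x)$ are local coordinates. In them $f=h(t,u)$, where

$$h(t,0)=\psi(t),\qquad h_u(0)=0,\qquad h_{tu}(0)u=f''(0)(e,B^{-1}u).$$

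For small $x\ne0$, define

$$r=\|F(x)\|,\qquad V=\max\{|t|,\|u\|^{2/3}\},\qquad \xi=\frac{h_{tu}(0)u}{r},\qquad \nu=\frac{\psi'(t)}{r}.$$

By (2.4), $|\xi|\le\alpha_*$. We define $d,d',R,\delta$ by (2.1).

Constants $c,C>0$, and those implied by $O$ and $\asymp$, depend only on $F$, $x^*$, $A$ and $\alpha$. All estimates are for sufficiently small $V$, and $o(1)$ refers to $V\to0$. We have

$$r\asymp\|u\|+|t|^m,\qquad \|x\|=O(V),\qquad r=O(V^{3/2}).$$

**The step.** Let $x_+=x+s$, with $s=\tau e+w$ and $w\in\ker\ell$, be the step with parameter $\zeta$. A subscript $+$ marks quantities at $x_+$. Put $\mu=\zeta r$. The two components of $(F'(x)+\mu I)s=-F(x)$ are

$$g'(x)s+\mu w=-u,\qquad h_t\tau+h_ug'(x)s+\mu\tau=-h. \tag{2.5}$$

The first gives $w=-(g_z+\mu I)^{-1}(u+g_t\tau)$. The second then becomes

$$\Delta\,\tau=-(h-h_uu)-\mu h_u(g_z+\mu I)^{-1}u,\qquad \Delta=h_t+\mu+\mu h_u(g_z+\mu I)^{-1}g_t. \tag{2.6}$$

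The operator $F'(x)+\mu I$ is invertible exactly when $\Delta\ne0$.

Taylor's formula gives $h_t=r(\nu+\xi+O(V))$ and $h-h_uu=\psi(t)+O(r^2)$. Also $\psi(t)=t\psi'(t)(1+O(t))/m$. Therefore

$$\tau=-\frac{b+O(Vr)}{d+O(V)},\qquad b:=\frac{h-h_uu}{r}=\frac{t\nu}{m}\big(1+O(t)\big)+O(r), \tag{2.7}$$

and $b$ does not depend on $\zeta$.

**Good steps.** To each $x$ we attach a function $Q(\zeta)\ge0$ that dominates the modulus of some monic polynomial of degree at most $m$. It equals $1$ except in two cases, specified in the proof of Lemma 2.3. With $\log^-y=\max\{0,-\log y\}$, put

$$\eta=1+\log^-|d|+\log^-|d'|+\log^-Q(\zeta).$$

By (2.2), uniformly in $x$,

$$\mathbb P(\eta>\lambda)\le Ce^{-c\lambda}. \tag{2.8}$$

A step is *good* if $\eta\le(\log(1/V))^{2/3}$, and *bad* otherwise. We write $\tilde O(y)$ for a quantity of norm at most $e^{C\eta}|y|$. On a good step, $e^{C\eta}$ is smaller than any fixed negative power of $V$.

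We have $R=1-\nu/(md)$ and $1/R=1+\nu/(md')$. Since $|\nu|\le|d|+2\alpha$ and $\theta|\nu|\le|d'|+2\alpha$, every step satisfies

$$\big|\log|R|\big|\le C\eta. \tag{2.9}$$

**Lemma 2.2.** *A good step is well defined, and*

$$V_+\le|R|\,\big(|t|+V^{5/4}\big). \tag{2.10}$$

*If also $|t|>V/2$, then $V_+=|t_+|=|tR|(1+o(1))$.*

*Proof.* On a good step $V=o(|d|)$, so $\Delta\ne0$. By (2.7),

$$t_+=tR+\tilde O(V^{3/2}),\qquad s=\tilde O(V).$$

Furthermore,

$$F(x_+)=-\mu s+O(\|s\|^2), \tag{2.11}$$

so $\|u_+\|^{2/3}=\tilde O(V^{4/3})$. Both assertions now follow from (2.9). □

By Lemmas 2.1 and 2.2, $\log V$ has a definite downward drift outside the set

$$\mathcal Z=\{x\neq 0\text{ small}:\ |t|>V/2,\ \ |\xi+\theta\nu|\le\bar\alpha\}.$$

We must show that the iterates do not remain in $\mathcal Z$ for long. For $t\neq0$, define $L$ and $a$ by

$$L=\log(1/|t|),\qquad r=|t|^a.$$

Then $|\nu|\asymp|t|^{m-1-a}$. On $\mathcal Z$ the quantities $\nu,d,d'$ are bounded, $r\asymp\|u\|$, and

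$$3/2-o(1)\le a\le m-1+o(1). \tag{2.12}$$

In particular, $\mathcal Z$ is empty for $m=2$, so let $m\ge3$.

If $\phi(t)=O(t^m)$, put $k=m-2$. Otherwise define $k\in\{0,\dots,m-3\}$ by $\phi(t)=\phi_0t^{k+2}+O(t^{k+3})$ with $\phi_0\ne0$. In both cases $\phi''(t)=O(t^k)$. Set

$$T(a)=\min\{2a,\ 2m+k-2a\},\qquad p(y)=\sum_{j=0}^k(k+1-j)y^j.$$

Note that $y^{k+2}-1-(k+2)(y-1)=(y-1)^2p(y)$.

A point of $\mathcal Z$ has *type I* if $2a\le m-\frac12$, and *type II* if $2m+k-2a\le m-\frac12$. The two types are mutually exclusive.

**Lemma 2.3.** *Consider a good step from $x\in\mathcal Z$. Then $L_+=L+O(\eta)$. If $x$ has neither type, then $x_+\notin\mathcal Z$. If $x$ has type I or II, then*

$$a_+=T(a)+O(\eta/L). \tag{2.13}$$

*For type II, more precisely,*

$$r_+\asymp|t|^{k+2}(1-R)^2\,|p(R)|. \tag{2.14}$$

*Proof.* The first claim follows from Lemma 2.2 and (2.9).

Put $v=z-\phi(t)$. Then $g(x)=G(x)v$, where $G$ is a $C^1$ operator function with $G(0)=B$. Thus $\|v\|\asymp\|u\|$, and the first equation in (2.5) gives $v+w-\phi'(t)\tau=O(r\|s\|)$. It follows that

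$$v_+=-\Phi+O(r\|s\|),\qquad \Phi=\phi(t+\tau)-\phi(t)-\phi'(t)\tau.$$

By (2.7), $s=\tilde O(|t|^{m-a}+|t|^a)$, which is $\tilde O(t)$ on $\mathcal Z$. Hence

$$v_+=-\Phi+\tilde O(|t|^m+|t|^{2a}),\qquad r_+\asymp\|v_+\|+|t_+|^m. \tag{2.15}$$

Since $\Phi=\tilde O(t^k\tau^2)$, we obtain

$$r_+=\tilde O\big(|t|^{T(a)}+|t|^m\big). \tag{2.16}$$

If $x$ has neither type, then $T(a)>m-\frac12$. So $a_+\ge m-\frac12-o(1)$, and $x_+\notin\mathcal Z$ by (2.12).

*Type I.* Here $b=O(r)$. Put $\beta=-b/r$ and $y=B^{-1}u/r$, so that $\beta=O(1)$ and $\|y\|\asymp1$. Then

$$\tau/r=\beta/d+\tilde O(t),\qquad w/r=-y+\tilde O(t).$$

By (2.5) and Taylor's formula, $u_+=-\mu w+\frac12g''(0)(s,s)+\tilde O(tr^2)$. Therefore

$$d^2u_+/r^2=\mathbf q(\zeta)+\tilde O(t),\qquad \mathbf q(\zeta)=\zeta d^2y+\tfrac12g''(0)(\beta e-dy,\ \beta e-dy).$$

This $\mathbf q$ is a vector-valued cubic in $\zeta$ with leading coefficient $y$. We take $Q=\|\mathbf q\|/\|y\|$. Applying a functional that norms $y$ shows that $Q$ dominates the modulus of a monic cubic. Since $Q\ge e^{-\eta}$, the error $\tilde O(t)$ is negligible, and $r_+\ge ce^{-\eta}r^2$. Together with (2.16), this proves (2.13).

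*Type II.* Here $2a\ge m+k+\frac12$, so $k\le m-3$ by (2.12). Also $r\le|t|^{1/2}|t|^{m-a}$, and (2.7) gives

$$\tau=t(R-1)\big(1+\tilde O(|t|^{1/2})\big).$$

The integral form of the Taylor remainder $\Phi$ now yields

$$\Phi=t^k\tau^2\big(\phi_0\,p(1+\tau/t)+\tilde O(t)\big)=t^{k+2}(1-R)^2\big(\phi_0\,p(R)+\tilde O(|t|^{1/2})\big).$$

We take $Q=|d^kp(R)|/p(1)$, which is the modulus of a monic polynomial of degree $k$ in $\zeta$. Then $|p(R)|\ge ce^{-\eta}$, so $\|\Phi\|$ is comparable to the right side of (2.14).

Since $|1-R|=|\nu|/(m|d|)$, that right side equals $|t|^{T(a)}e^{O(\eta)}$. As $T(a)\le m-\frac12$, it dominates the other terms in (2.15). This proves (2.14) and (2.13). □

The tent map $T$ can have periodic orbits in the range (2.12), so (2.13) alone does not force an exit from $\mathcal Z$. We use one suitably placed value of $\zeta$ to move the iteration onto an orbit that does exit.

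**Lemma 2.4.** *There are $\pi_0,C>0$ with the following property. If $x_0\in\mathcal Z$ is sufficiently close to $0$, then with probability at least $\pi_0$ the iteration makes a bad step or leaves $\mathcal Z$ within $C\log L_0$ steps.*

*Proof.* Say that the iteration *survives* while its steps are good and its points lie in $\mathcal Z$. Put $\eta_i=1$ once it has ceased to survive. By (2.8), we can fix $H_0$ so that, from any starting point, the event

$$\eta_i\le H_0(i+1)\quad\text{for all }i\ge0 \tag{2.17}$$

has probability at least $1/2$.

Suppose that (2.17) holds and that the iteration survives $m$ steps. The points $x_0,\dots,x_{m-1}$ cannot all have type I, because (2.13) would give $a_m\ge 3\cdot2^{m-1}-o(1)$, contrary to (2.12). So one of them has type II, with $L=L_0+O(1)$. By the Markov property, it suffices to treat a starting point of type II. Write $L=L_0$.

Let $H$ be a large constant, to be fixed below. Implied constants will not depend on $H$, provided that $L$ is large in terms of $H$. Consider the values of $\zeta$ for which

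$$d'=\operatorname{sgn}(\nu)\,(\alpha-\bar\alpha)\,e^{-y},\qquad 0\le y\le H+1.$$

They lie in $[-\alpha,\alpha]$ because $x_0\in\mathcal Z$. Put $\rho=\nu/(md')>0$. Then $R=1/(1+\rho)\in(0,1)$, so $|d|\ge|d'|$ and $p(R)\asymp1$. These steps are therefore good. Lemma 2.2 and (2.14) give

$$a_1=\hat a(y)+O(1/L),\qquad \hat a(y)=\frac{(k+2)L+2\log(1+1/\rho)}{L+\log(1+\rho)}. \tag{2.18}$$

Since $c|\nu|\le\rho\le Ce^{H}$, we have

$$2-o(1)\le\hat a\le T(a_0)+o(1)\le m-\tfrac12+o(1).$$

As $d\rho/dy=\rho$, it follows that

$$-\hat a'(y)=\frac{2+\hat a\rho}{(1+\rho)\big(L+\log(1+\rho)\big)}\in\Big[\frac1L,\frac mL\Big]. \tag{2.19}$$

Put $a^*=m+k/2$. The map $T$ is the full tent map of $[0,a^*]$, so $T^j$ equals $a^*$ at the odd multiples of $2^{-j}a^*$ in this interval. Let $j$ be the least integer with $2^{1-j}a^*\le H/L$. Then

$$2^j\le4a^*L/H,\qquad j=O(\log L).$$

By (2.19), $\hat a([0,H])$ is a subinterval of $(0,a^*)$ of length at least $H/L$. So there is $y_0\in[0,H]$ with $T^j(\hat a(y_0))=a^*$.

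The density of $\zeta$ is at least $1/(\pi\alpha)$ on $(-\alpha,\alpha)$. Hence, with probability at least $ce^{-H}$, the first step has $y\in[y_0,y_0+1]$ and the later steps satisfy $\eta_i\le H_0i$ for all $i\ge1$. On this event, $|a_1-\hat a(y_0)|\le C/L$ by (2.18) and (2.19).

Suppose that on this event the iteration survives up to $x_{j+1}$. Then $L_i=L+O(H+\log^2L)\ge L/2$ for $i\le j+1$. Since $T$ is 2-Lipschitz, (2.13) gives

$$|a_{j+1}-a^*|\le\frac{C\,2^j}{L}\Big(1+H_0\sum_{i\ge1}i2^{-i}\Big)\le\frac{C'}{H},$$

with $C'$ independent of $H$. Choose $H\ge4C'$. Then $a_{j+1}\ge m-\frac14$, which contradicts (2.12). □

We can now prove the main result.

**Theorem 2.1.** *Suppose that (H1)–(H3) hold and that $\alpha>\alpha_*$. There are $\varepsilon_0,c>0$ such that the following holds for every $x_0$ with $0<\|x_0-x^*\|\le\varepsilon_0$. Put $\Lambda=\log(1/\|x_0-x^*\|)$. With probability at least $1-e^{-\sqrt\Lambda}$, the sequence (1.4) is well defined and*

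$$\|x_n-x^*\|\le\|x_0-x^*\|^{1/4}\exp\Big(-\frac{cn}{\log(n+\Lambda)}\Big)\qquad\text{for all }n\ge0. \tag{2.20}$$

*Proof.* Put $W_n=\log(1/V_n)$. Then $\frac23\Lambda-C\le W_0\le\Lambda+C$. For a constant $\gamma\in(0,1/8]$, chosen below, define

$$\lambda_n=\frac{n}{\log(n+W_0)},\qquad \omega_n=\frac{W_0}{2}+\gamma\lambda_n,\qquad \sigma_n=\frac{n+W_0}{\log(n+W_0)}.$$

Note that $\omega_n\ge\gamma\sigma_n$. Since $\|x_n\|\le Ce^{-W_n}$, it suffices to show that, with the stated probability, all steps are good and $W_n\ge\omega_n$ until the iteration reaches $0$, if it ever does.

Call a time $i$ *alive* if all earlier steps are good, and $x_j\ne0$ and $W_j\ge\omega_j$ for all $j\le i$. This is determined by $\alpha_0,\dots,\alpha_{i-1}$. A failure can occur in two ways:

(a) a bad step is made at an alive time $n$;

(b) time $n-1$ is alive and its step is good, but $W_n<\omega_n$.

By (2.8), event (a) has probability at most $C\exp(-c\sigma_n^{2/3})$.

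For (b), define the martingale

$$M_n=\sum_{i<n,\ i\text{ alive}}\big(-\log|R_i|-\delta_i\big).$$

By (2.8) and (2.9), its increments have uniformly exponential conditional tails. Their conditional moment generating functions are thus at most $e^{Cy^2}$ for small $|y|$. Doob's inequality for $e^{\pm yM_n}$, with $y$ a small multiple of $\sigma_n/(n+W_0)$, shows that

$$\max_{i\le n}|M_i|\le W_0/8+\gamma\lambda_n \tag{2.21}$$

holds except with probability $2\exp(-c\sigma_n^2/(n+W_0))$.

By Lemma 2.1 and (2.10), there is $c_1>0$ such that a good step at an alive time satisfies

$$W_{i+1}-W_i\ge M_{i+1}-M_i+c_1\mathbf 1_{\{x_i\notin\mathcal Z\}}-V_i^{1/4}. \tag{2.22}$$

For large $W_0$, the sum of $V_i^{1/4}$ over alive times is at most $\sum_ie^{-\omega_i/4}\le1$.

Suppose that (b) and (2.21) both hold. Let $K$ be the number of $i<n$ with $x_i\notin\mathcal Z$. Summing (2.22) from $i$ to $n-1$, and from $0$ to $n-1$, gives respectively

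$$W_i\le W_0+n\quad(i\le n),\qquad c_1K\le2\gamma\lambda_n-W_0/4. \tag{2.23}$$

In particular, this can happen only if $\lambda_n\ge W_0$, and then $\lambda_n\ge\sigma_n/2$.

For such $n$, divide $\{0,\dots,n-1\}$ into consecutive blocks of length $\lceil C_0\log(n+W_0)\rceil$, discarding the remainder. There are at least $\lambda_n/(4C_0)$ blocks. Call a block *idle* if all its times are alive, all its steps are good, all its points lie in $\mathcal Z$, and $W\le W_0+n$ at its first time.

For a suitable $C_0$, Lemma 2.4 shows that each block is non-idle with probability at least $\pi_0$, conditionally on the past. By the Azuma–Hoeffding inequality, at least $\pi_0\lambda_n/(8C_0)$ blocks are non-idle, except with probability $e^{-c\sigma_n}$.

On the other hand, under (b) and (2.23) every non-idle block contains a point outside $\mathcal Z$. So there are at most $K\le2\gamma\lambda_n/c_1$ such blocks. The constants $c_1,\pi_0,C_0$ do not depend on $\gamma$, and we choose $\gamma<c_1\pi_0/(16C_0)$. Then (b) and (2.21) hold together with probability at most $e^{-c\sigma_n}$.

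The total probability of failure is therefore at most

$$\sum_{n\ge0}\Big(Ce^{-c\sigma_n^{2/3}}+2e^{-c\sigma_n^2/(n+W_0)}+e^{-c\sigma_n}\Big)\le e^{-W_0^{3/5}}\le e^{-\sqrt\Lambda},$$

once $\varepsilon_0$ is small enough. □

**Remark 2.1.** (a) The threshold (2.4) is at most $\|\ell\|\|e\|\,\|S\|\,\|F''(x^*)\|$. It is thus of the same kind as the product $\beta L$ of an inverse bound and a Lipschitz constant in [2, (2.30)]. There the parameters must be small compared with this product, whereas here their amplitude must be large.

(b) The conclusion is not uniform under small perturbations of $F$. For $F(x)=x^3-2\varepsilon^2x+2\varepsilon^3$, Newton's method has the superattracting cycle $\{0,\varepsilon\}$. The scaling $x=\varepsilon y$ turns $\alpha_n$ into $\varepsilon\alpha_n$. So for fixed $\alpha$ and small $\varepsilon>0$, the sequence (1.4) started at $0$ stays near that cycle.

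For analytic operators, (H3) can be dropped.

**Theorem 2.2.** *Let $F$ be real analytic near a zero $x^*$. Suppose either that $F'(x^*)$ is invertible, or that (H1) and (H2) hold and $\alpha>\alpha_*$. Then the probability that (1.4) is well defined and converges to a solution of (1.1) tends to $1$ as $x_0\to x^*$.*

*Proof.* If $F'(x^*)$ is invertible, then $s=O(r)$, and $r_+=O(r^2)$ by (2.11). So the method converges for every choice of the $\alpha_n$ in $[-\alpha,\alpha]$.

Otherwise $\psi$ is analytic. If $\psi\not\equiv0$, Theorem 2.1 applies.

Let $\psi\equiv0$. Formula (2.6) does not use (H3), and its right side is now $O(r^2)$. Also $\partial\Delta/\partial\zeta=r(1+o(1))$. Hence $|\Delta|\ge r^{9/8}$, except with probability $O(r^{1/16})$. When this inequality holds, $s=O(r^{7/8})$, and (2.11) gives $r_+=O(r^{7/4})$, so $r_+\le r^{3/2}$. Summing over the steps, the total probability of failure is $O(r_0^{1/16})$ and the total displacement is $O(r_0^{7/8})$. The iterates thus remain near $x^*$ and converge to a zero. □

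In corank two, the shift can be too weak to influence the iteration.

**Theorem 2.3.** *The map $F:\mathbb R^2\to\mathbb R^2$ given by*

$$F(x,y)=\Big(\frac{x^7}{22}-\frac{2x^4y^2}{27}+\frac{xy^4}{32},\ \ \frac{x^6y}{26}-\frac{2x^3y^3}{31}+\frac{y^5}{36}\Big)$$

*has a zero of corank two and finite multiplicity at the origin. For every $\alpha>0$ there is a ball $U$ about the origin with the following property. Every sequence (1.3) whose matrices $E_n$ have norm at most $\alpha$ times the residual norm, and which starts in*

$$U\cap\{(x,y):\ x>0,\ |y-x^{3/2}|<x^2\},$$

*leaves $U$. The matrices $E_n$ may be chosen with full knowledge of $F$.*

*Proof.* Clearly $F'(0)=0$, and the only zero on the coordinate axes is the origin. Off the axes, the two equations are quadratics in $y^2/x^3$. They have real coefficients and non-real roots, and they are not proportional, so they have no common root. The origin is therefore the only complex zero, and its multiplicity is finite.

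The operator $1+3x\partial_x+7y\partial_y$ multiplies $x^iy^j$ by $1+3i+7j$. Hence

$$F(x,y)+F'(x,y)(3x,7y)=(x^3-y^2)^2\,(x,y). \tag{2.24}$$

With weights $2$ and $3$ for $x$ and $y$, the components of $F$ are homogeneous of degrees $14$ and $15$. Write $F(1,1)=(f_1,f_2)$. Both entries are positive, by the strict convexity of $1/t$. Euler's identity and (2.24) give

$$F'(1,1)(2,3)=(14f_1,15f_2),\qquad F'(1,1)(3,7)=-(f_1,f_2).$$

These vectors are independent, so $F'(1,1)$ is invertible.

Write a point as $(\rho^2,\rho^3w)$, with $\rho>0$ small and $w$ near $1$, and write the step as $(\rho^2s_1,\rho^3s_2)$. Since $\|E_n\|=O(\rho^{14})$, dividing the two equations for the step by $\rho^{14}$ and $\rho^{15}$ gives

$$\big(F'(1,w)+O(\rho)\big)(s_1,s_2)=-F(1,w).$$

By (2.24), $(s_1,s_2)=(3,7w)+O((w-1)^2+\rho)$. Consequently, for some $C\ge1$ depending on $\alpha$,

$$\rho_+\ge\tfrac32\rho,\qquad |w_+-w|\le C\big((w-1)^2+\rho\big).$$

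If $|w-1|\le4C\rho$ and $\rho$ is small, then $|w_+-1|\le6C\rho\le4C\rho_+$. The starting point satisfies $|w-1|<\rho$. So $\rho_n$ grows geometrically until it exceeds a positive number depending only on $\alpha$. □

## 3. EXAMPLES

In the first two examples, $X=Y=\mathbb R^2$ with the Euclidean norm, and $A=I$.

**Example 3.1** (a threshold is needed). Let

$$F(t,z)=(t^3+\kappa tu,\ u),\qquad u=z-t^2.$$

Here $m=3$ and $\alpha_*=|\kappa|$, so Theorem 2.1 applies whenever $\alpha>|\kappa|$. For $\kappa=32/3$ this is the example of Griewank and Osborne [7], up to a constant factor in the first equation.

Take $\kappa=21/2$. In the spirit of [7], put $\omega=2+\kappa u/t^2$, and consider the intervals

$$I_1=[1.97,\,1.98],\qquad I_2=[-0.706,\,-0.678],\qquad I_3=[-21,\,-19].$$

The step satisfies

$$(3t^2+\kappa u+\mu)\tau=-t^3+\kappa t\mu w,\qquad (1+\mu)w=2t\tau-u,\qquad u_+=-\tau^2-\mu w.$$

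For $\omega\in I_1\cup I_2\cup I_3$, $0<|t|\le1$ and small $\alpha$, this gives

$$\frac{t_+}{t}=\frac{\omega}{\omega+1}+O(\alpha),\qquad \omega_+=2-\frac{\kappa}{\omega^2}+O(\alpha),$$

with absolute implied constants.

The map $\omega\mapsto2-\kappa/\omega^2$ sends $I_1,I_2,I_3$ into the interiors of $I_2,I_3,I_1$, respectively. On $I_1,I_2,I_3$, the quantity $|\omega/(\omega+1)|$ is at least $0.66$, $2.1$ and $1.05$, and the product of these numbers exceeds $1.4$. Thus, for Newton's method and for all sufficiently small $\alpha$, there are starting points arbitrarily near the zero from which the iterates surely reach $|t|>1$.

**Example 3.2** (the logarithm is needed). Let $F(t,z)=(t^6,\ z-t^2)$ and $\alpha>0$. Here $\alpha_*=0$, $k=0$ and $T(a)=\min\{2a,12-2a\}$. We have exactly $t_+=tR$ and $u_+=-\tau^2-\mu w$.

Start at a small nonzero point of the parabola $z=t^2$. We work on the event, from the proof of Theorem 2.1, on which neither (a) nor (b) occurs. On it $V_n=|t_n|$, $L_n\ge\omega_n$, and

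$$L_n=L_0+M_n+\sum_{i<n}\delta_i.$$

Almost surely on this event, $M_n=O(n^{2/3})$ by the martingale strong law, and $\eta_n=O(\log n)$ by (2.8) and the Borel–Cantelli lemma.

Call $n$ *active* if $|\nu_n|\ge e^{-\sqrt{L_n}}$. By Lemma 2.1, $\delta_n$ is bounded, and it vanishes at inactive times. At a large active time, $\tau^2=t^2e^{O(\sqrt L)}$ and $\mu w=\tilde O(|t|^{5/2})$. Hence $a_{n+1}=2+O(L_n^{-1/2})$. Since $T(2)=T(4)=4$, (2.13) gives

$$a_{n+j}=4+O(2^jL_n^{-1/2}),\qquad 2\le j\le\tfrac14\log_2L_n.$$

These times, and the time $n+1$, are inactive. So there are $O(n/\log n)$ active times up to $n$. Almost surely on the event considered,

$$\|x_n\|\ge\exp(-Cn/\log n)\qquad\text{for all large }n.$$

The order of the exponent in (2.20) therefore cannot be improved in general.

**Example 3.3** (boundary value problems). Consider

$$-x''(s)=\varphi(s,x(s)),\qquad x(0)=x(1)=0,$$

where $\varphi$ is real analytic near $[0,1]\times\mathbb R$. Let $X$ consist of the functions in $C^2[0,1]$ that vanish at both endpoints, and let $Y=C[0,1]$. Put $F(x)=-x''-\varphi(\cdot,x)$ and $Ax=-x''$.

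At any solution $x^*$, the operator $F'(x^*)$ is Fredholm of index zero. Its kernel has dimension at most one, by uniqueness for the initial value problem. If $e\ne0$ spans the kernel, the range consists of the $y$ with $\int_0^1ye=0$. Moreover, $\int_0^1e\,Ae=\int_0^1(e')^2>0$, so (H1) and (H2) hold.

Hence Theorem 2.2 applies at every solution of every such problem, once $\alpha$ exceeds the threshold (2.4) in the singular case. No nondegeneracy of the solution is required.
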